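\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathsf K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Implicit Regularization without a Spectral Gap:\\ Stochastic Gradient Descent and Its Modified Equation for Range-Invariant Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

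\begin{abstract}
In finite dimensions, stochastic gradient descent (SGD) with noisy data drifts along the set of exact solutions and lowers the trace of the Hessian. The drift takes $\eta^{-2}$ iterations, where $\eta$ is the step size. The usual proof of this limit needs a gap in the spectrum of the Hessian, and an ill-posed inverse problem has no such gap. We prove the limit without a gap, for nonlinear least squares in a Hilbert space. We assume a smooth, range-invariant forward map, bounded measurement gradients, and fresh measurement noise with constant variance and finite moments.

When started at an exact solution, SGD, its stochastic modified equation (SME), and the Euler--Maruyama scheme of the SME all follow one regularized gradient flow for $O(\eta^{-2})$ iterations. With high probability the error is at most $\eps^{1-o(1)}$, where $\eps^2=\eta+\sum_j\min(\lambda_j,\eta)$ and $(\lambda_j)$ is a summable bound on the Gauss--Newton eigenvalues. Linear problems show that the exponent is optimal for every such spectrum. Under global bounds, the limit extends to every starting point from which the gradient flow converges, provided the spectrum or the residual satisfies a mild decay condition. We compute the drift for an elliptic coefficient problem.
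\end{abstract}

\section{Introduction}

Ill-posed problems are solved slowly. Their linearization has singular values that accumulate at zero, so a gradient method has unconverged components at every time. A continuous-time model of such a method is therefore most useful if it stays accurate over long horizons.

For stochastic gradient descent (SGD) with step size $\eta$, the standard model is the stochastic modified equation (SME) of Li, Tai and E \cite{LTE}. Motivated by inverse problems, Cerrai, Li, Nair and Yoon \cite{CLNY} constructed the SME in a Hilbert space. They proved that its Euler--Maruyama scheme matches SGD to weak order two. Their constant is exponential in the time horizon, so the bound is informative for $O(\eta^{-1}\log(1/\eta))$ iterations, and they leave the long-time behavior open. Time-uniform estimates such as \cite{FGLLL} use strong convexity, which ill-posedness excludes.

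In finite dimensions, the noise has its main effect much later. After reaching the set of exact solutions, SGD with noisy data moves along it for about $\eta^{-2}$ iterations and decreases the trace of the Hessian. Blanc, Gupta, Valiant and Valiant \cite{BGVV} discovered this effect. Damian, Ma and Lee \cite{DML} coupled SGD to regularized gradient descent on shorter windows and deduced that it reaches approximate stationary points. Their argument tolerates small eigenvalues, but its constants depend on the dimension and it does not identify the trajectory. Li, Wang and Arora \cite{LWA} identified the limiting trajectory by means of Katzenberger's theorem \cite{Katz}, and \cite{SSP} treats other kinds of noise in the same way. This method needs the directions normal to the solution set to relax exponentially fast. Infinite-dimensional versions such as \cite{Funaki} also rely on a spectral gap. In an ill-posed problem, modes relax on every time scale up to and beyond that of the drift. There is then no splitting into fast and slow variables, however small $\eta$ is.

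The aim of this paper is to show that the drift survives, and that the SME predicts it. Let $\F$ be the least squares misfit, $G$ its Gauss--Newton operator, and $\beta$ the variance of the measurement noise. We compare
\begin{itemize}
\item $\phi_n$: the SGD iterates,
\item $\varphi_{n\eta}$ and $\tilde\varphi_n$: the SME and its Euler--Maruyama scheme,
\item $x(n\eta)$: the gradient flow of $\F+\eta R$, where $R=\frac\beta4\Tr G$.
\end{itemize}
Our structural hypothesis is \emph{range invariance}: the second derivative of the forward map factors boundedly through the first. Conditions of this type are classical in nonlinear regularization theory \cite{DES,KNS}. We also assume smoothness, bounded measurement gradients, and fresh noise with finite moments. The precise hypotheses are (A1)--(A4) below.

Suppose the dynamics start at an exact solution. We find that, with high probability, all three random processes stay within $\eps^{1-o(1)}$ of $x$ for $T\eta^{-2}$ iterations, where
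\begin{equation}\label{eq:eps}
\eps^2=\eta+\sum_j\min(\lambda_j,\eta)
\end{equation}
and $\lambda_j$ bounds the $j$-th eigenvalue of $G$. Thus the small parameter is the step size times the effective dimension at level $\eta$. It tends to zero for every summable spectrum. No constant depends on the dimension or on a lower bound for the eigenvalues, except through the bounds in (A1)--(A4).

Two ideas drive the proof. The first is that, under range invariance, the sensitivity of the flow grows with the distance travelled rather than with the time elapsed. That distance is bounded on the whole horizon if the misfit is $O(\eta)$. The second is a cancellation between $\nabla R$ and the second-order effect of the noise, which we prove one eigenvector at a time. A mode with eigenvalue $h$ carries noise of size $h$, and its cancellation is complete up to $(ht)^{-1/2}$ after time $t$. The slow modes are not averaged, but together they carry little noise.

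Our contributions are the following. \Cref{thm:main} is the nonasymptotic error bound. \Cref{thm:limit} identifies the limit as the gradient flow of $R$ on the solution set. It allows any starting point whose gradient flow converges, under a mild decay condition on the spectrum or on the residual. Corollary~\ref{cor:local} needs only local hypotheses when the start is an exact solution. Proposition~\ref{prop:sharp} shows that the exponent of $\eps$ is optimal. To our knowledge, this is the first identification of the trajectory on the scale $\eta^{-2}$ for nonlinear ill-posed problems. The convergence theory of SGD for such problems, for example \cite{JZZ}, concerns decaying step sizes. We do not claim that the weak order two of \cite{CLNY} persists on our horizon.

\Cref{sec:prelim} gathers tools, and \Cref{sec:sgd} introduces the dynamics. \Cref{sec:error} contains the error analysis. \Cref{sec:limit} derives the limit, and \Cref{sec:examples} treats two examples.

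\section{Preliminaries}\label{sec:prelim}

We need moment bounds for martingales and some consequences of range invariance. All Hilbert spaces are real and separable. We write $\|\cdot\|_1$ for the trace norm and $\|u\|_{L^q}=(\E\|u\|^q)^{1/q}$.

\subsection{Martingale Inequalities in a Hilbert Space}

Let $\E_k$ denote conditional expectation given the past at step $k$.

\begin{lemma}[{Pinelis \cite[Theorems 3.4 and 4.1]{Pinelis}}]\label{lem:pinelis}
Let $(\zeta_k)$ be a finite Hilbert-valued martingale difference sequence, with $\E_k\zeta_k=0$, and let $\Sigma=\sum_k\E_k\|\zeta_k\|^2$.
\begin{enumerate}[label=(\roman*)]
\item If $\|\zeta_k\|\le a$ and $\Sigma\le b$ almost surely, then $\PP(\|\sum_k\zeta_k\|\ge u)\le2\exp\big(-\frac{u^2}{2b+2au/3}\big)$.
\item For $q\ge2$, $\|\sum_k\zeta_k\|_{L^q}\le C_q\|\Sigma\|_{L^{q/2}}^{1/2}+C_q\big(\sum_k\|\zeta_k\|_{L^q}^q\big)^{1/q}$.
\end{enumerate}
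\end{lemma}

We also use Kolmogorov's chaining bound. If $q>2$ and $\|u_n-u_l\|_{L^q}\le a|n-l|^{1/2}$ for $0\le l,n\le n_0$, then
\begin{equation}\label{eq:chain}
\Big\|\max_{n\le n_0}\|u_n-u_0\|\Big\|_{L^q}\le C_q\,a\sqrt{n_0}.
\end{equation}

\subsection{Range-Invariant Forward Maps}

Let $\gamma$ be a random index in a space $\Gamma$, and let $U=L^2_\Gamma$. Measurements $\A_\gamma:H\to\mathbb R$, jointly measurable, define the forward map $\A:H\to U$. Given the unknown $\bar\phi\in H$, set
\[
r=\A-\A(\bar\phi),\qquad \F=\tfrac12\|r\|^2,\qquad S=D\A,\qquad G=S^*S,\qquad \M=\{\F=0\}.
\]
For some $K_0\ge1$ we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item Each $\A_\gamma$ is differentiable, and $\|\nabla\A_\gamma\|\le K_0$.
\item (Range invariance.) $\A$ is $C^2$, and
\begin{equation}\label{eq:RI}
D^2\A(\phi)(h,k)=S(\phi)\,B(\phi)(h,k),
\end{equation}
where $B(\phi):H\times H\to H$ is symmetric and bilinear. The map $B$ is $C^3$, and $\|D^iB\|\le K_0$ for $0\le i\le3$.
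\item For every $\phi$, the $j$-th largest eigenvalue of $G(\phi)$ is at most $\lambda_j$, where $\sum_j\lambda_j\le K_0$.
\end{enumerate}
By (A1), $G=\E[\nabla\A_\gamma\otimes\nabla\A_\gamma]$ is trace class, so (A3) only adds uniformity in $\phi$. Both the kernel and the range of $G$ may be infinite-dimensional. The function $\F$ need not be convex.

Write $B_h=B(h,\cdot)$. Then
\begin{equation}\label{eq:ident}
DS\,h=SB_h,\qquad DG\,h=B_h^*G+GB_h,\qquad \nabla^2\F\,h=Gh+B_h^*\nabla\F .
\end{equation}
Along a $C^1$ curve $\phi(t)$, the first identity integrates to
\begin{equation}\label{eq:transport}
S(\phi(t))=S(\phi(0))P(t),\qquad \dot P=PB_{\dot\phi},\qquad \|P(t)^{\pm1}-I\|\le e^{K_0\int_0^t\|\dot\phi\|}-1 .
\end{equation}
Consequently $S$ has four bounded continuous derivatives in the Hilbert--Schmidt norm, and so does $G$ in the trace norm. Integrating \eqref{eq:transport} over a segment gives, for $\|\psi-\phi\|\le\varrho$,
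\begin{equation}\label{eq:secant}
r(\psi)-r(\phi)=S(\phi)(\psi-\phi+\mathsf q),\qquad\|\mathsf q\|\le C_\varrho\|\psi-\phi\|^2 .
\end{equation}
If moreover $\psi\in\M$, pairing with $r(\phi)$ yields
\begin{equation}\label{eq:loj}
\F(\phi)\le C_\varrho\|\nabla\F(\phi)\|\,\|\phi-\psi\| .
\end{equation}

\section{Stochastic Gradient Descent, Modified Equations and the Regularized Flow}\label{sec:sgd}

We first isolate what the three random dynamics have in common. We then introduce the deterministic flow that they will follow.

\subsection{The Three Dynamics and Their Noise Structure}

At step $n$ we observe $\A_{\gamma_n}(\bar\phi)+\xi_n$, where
\begin{enumerate}[label=(A\arabic*),start=4]
\item $(\gamma_n,\xi_n)$ are independent copies of $(\gamma,\xi)$. The noise $\xi$ is independent of $\gamma$, with mean zero, variance $\beta$, and finite moments of all orders.
\end{enumerate}
The SGD iteration is
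\begin{equation}\label{eq:sgd}
\phi_{n+1}=\phi_n-\eta\big(r_{\gamma_n}(\phi_n)-\xi_n\big)\nabla\A_{\gamma_n}(\phi_n)=\phi_n-\eta\nabla\F(\phi_n)+\eta V(\phi_n;\gamma_n,\xi_n),
\end{equation}
with $V=\xi\nabla\A_\gamma+(\nabla\F-r_\gamma\nabla\A_\gamma)$. The covariance of $V$ is
\begin{equation}\label{eq:Q}
Q=\beta G+Q_1,\qquad Q_1\ge0,\qquad \Tr Q_1\le2K_0^2\F .
\end{equation}
As in \cite{CLNY}, put $\sigma(\phi)u=\E[V(\phi;\gamma,\xi)u(\gamma,\xi)]$ for square-integrable $u$, so that $\sigma\sigma^*=Q$. With a cylindrical Wiener process $W$, the SME and its discretization are
\begin{align}
d\varphi_t&=-\nabla\F(\varphi_t)\,dt+\sqrt\eta\,\sigma(\varphi_t)\,dW_t,\label{eq:sme}\\
\tilde\varphi_{n+1}&=\tilde\varphi_n-\eta\nabla\F(\tilde\varphi_n)+\sqrt\eta\,\sigma(\tilde\varphi_n)(W_{(n+1)\eta}-W_{n\eta}).\label{eq:em}
\end{align}
We have $|r_\gamma(\phi)|\le K_0\|\phi-\bar\phi\|$, and $S$ is Lipschitz in the Hilbert--Schmidt norm. Hence $\nabla\F$ and $\sigma$ grow at most linearly, as do their local Lipschitz constants. So \eqref{eq:sme} has a unique global solution with finite moments \cite[Theorem 2.8]{CLNY}. By \emph{the three dynamics} we mean $(\phi_n)$, $(\varphi_{n\eta})$ and $(\tilde\varphi_n)$.

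From now on $T\ge1$ is fixed and $\eta\le1/2$. Unless stated otherwise, constants $c,C$ depend only on $K_0$, $T$, the moments of $\xi$, and the radii and exponents named in the statement at hand.

\begin{definition}
A Markov chain is \emph{admissible} if its step from each $\phi\in H$ has the form $\phi-\eta\nabla\F(\phi)+\eta^2d+\eta V$, where $d=d(\phi)$ is deterministic, $\E V=0$,
\begin{equation}\label{eq:adm}
\|d\|\le C\big(\eta+\sqrt{\F(\phi)}\big),\quad \|\E[V\otimes V]-\beta G(\phi)\|_1\le C(\eta+\F(\phi)),\quad \|V\|_{L^q}\le C_q
\end{equation}
for all $q<\infty$, and $\|V\|\le\eta^{-1/10}$ almost surely.
\end{definition}

\begin{lemma}\label{lem:reduce}
Fix $\varrho>0$. Each of the three dynamics can be coupled to an admissible chain so that, with probability at least $1-C\eta$, the two agree for $n\le2T\eta^{-2}$, up to and including their first exit from the ball $\{\|\phi-\bar\phi\|\le\varrho\}$.
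\end{lemma}

The proof is a truncation argument, given in Appendix~\ref{app}.

\subsection{The Regularized Flow and Its Stability}

Let $R=\frac\beta4\Tr G$, and let $\Theta_t$ be the flow of
\begin{equation}\label{eq:flow}
\dot x=-\nabla\F(x)-\eta\nabla R(x).
\end{equation}
Since $R$ has four bounded derivatives, this flow is global and $C^3$. If $(h_j,e_j)$ are the eigenpairs of $G(\phi)$ with $h_j>0$, then \eqref{eq:ident} gives
\begin{equation}\label{eq:gradR}
\nabla R(\phi)=\frac\beta2\sum_jh_jB_{e_j}^*e_j .
\end{equation}

Fix a horizon $1\le L\le T/\eta$, and measure the misfit by
\[
m(\phi)=\sqrt{L\,\F(\phi)}.
\]
This function is $C\sqrt L$-Lipschitz. Along $x(t)=\Theta_t\phi$, set $v=\|\nabla\F(x)\|+\eta$. Then $\|\dot x\|\le Cv$ and
\begin{equation}\label{eq:dissip}
\tfrac{d}{dt}\F(x)\le-\tfrac12\|\nabla\F(x)\|^2+C\eta^2 .
\end{equation}
For $t\le L$ it follows that
\begin{equation}\label{eq:energy}
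\begin{gathered}
m(x(t))\le m(\phi)+C\eta L,\qquad L\int_0^Lv^2\le C(m(\phi)+\eta L)^2,\\
\int_0^tv\le C(m(\phi)+\eta L)\sqrt{t/L}.
\end{gathered}
\end{equation}
The same bounds hold for the gradient flow of $\F$ alone.

\begin{lemma}[Stability]\label{lem:stab}
Let $x$ solve \eqref{eq:flow}, and let $y$ solve it with $\eta$ replaced by $\eta'\in\{0,\eta\}$. Put
\[
\mathcal E=e^{C(m(x(0))+m(y(0))+\eta L)},\qquad \mathcal D=\|x(0)-y(0)\|+C(\eta-\eta')L .
\]
If $\mathcal{ED}<1$, then $\|x-y\|\le\mathcal{ED}$ on $[0,L]$, and $m(x(L))\le m(y(0))+\mathcal{ED}+C\eta L$.
\end{lemma}

\begin{proof}
While $\|x-y\|\le1$, we apply \eqref{eq:secant} at $x$ and at $y$ and obtain
\[
\tfrac12\tfrac d{dt}\|x-y\|^2+\|r(x)-r(y)\|^2\le C(v_x+v_y)\|x-y\|^2+C(\eta-\eta')\|x-y\| .
\]
By Gronwall's inequality and \eqref{eq:energy},
\[
\|x(t)-y(t)\|^2+\int_0^t\|r(x)-r(y)\|^2\le(\mathcal{ED})^2 .
\]
By continuity this holds on all of $[0,L]$. In particular $\sqrt L\|r(x)-r(y)\|\le\mathcal{ED}$ at some time. Use the first bound of \eqref{eq:energy} for $y$ before that time and for $x$ after it.
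\end{proof}

\section{Long-Time Error Analysis}\label{sec:error}

We begin with a simplified version of the result. The full version is \Cref{thm:main}.

\begin{theorem}[informal statement]
Assume \textnormal{(A1)--(A4)} and $\phi_0\in\M$. With high probability, each of the three dynamics stays within $\eps^{1-o(1)}$ of $\Theta_{n\eta}\phi_0$ for all $n\le T\eta^{-2}$.
\end{theorem}

The proof starts from a telescoping sum, as in \cite{LTE,CLNY}. We telescope along the regularized flow, in the manner of the Alekseev--Gr\"obner formula, and we use the vector-valued test maps
\[
g^0_t=\Theta_t,\qquad g^1_t=r\circ\Theta_t .
\]
The first measures the position and the second the residual. For any sequence $(\phi_k)$, with $s_k=(n-k-1)\eta$,
\begin{equation}\label{eq:tele}
g^i_0(\phi_n)-g^i_0(\Theta_{n\eta}\phi_0)=\sum_{k<n}\Big(g^i_{s_k}(\phi_{k+1})-g^i_{s_k}(\Theta_\eta\phi_k)\Big).
\end{equation}
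For an admissible chain, the conditional mean of the $k$-th term is about $\eta^2\,\mathcal Bg^i_{s_k}$, where
\begin{equation}\label{eq:calB}
\mathcal Bg=Dg\,\nabla R+\frac\beta2\sum_jh_jD^2g(e_j,e_j)=\frac\beta2\sum_jh_j\Big(D^2g(e_j,e_j)+Dg\,B^*_{e_j}e_j\Big).
\end{equation}
There are up to $T\eta^{-2}$ terms, so two things must be shown.
\begin{itemize}
\item At points of small misfit, $\mathcal Bg^i_t$ and the variance of each term decay as $t$ grows.
\item The chain spends nearly all its time at such points.
\end{itemize}
The first is done in Section~\ref{sec:onestep} and the second in Section~\ref{sec:global}.

\subsection{Regularity along the Flow and One Step Error}\label{sec:onestep}

Fix $\phi$ and $1\le L\le T/\eta$. The symbol $\K$ denotes $Ce^{Cm(\phi)}$, with $C$ changing from line to line. The operators $S$, $G$, $B$ and $P$ are taken along $x(t)=\Theta_t\phi$. By \eqref{eq:ident}, the linearization of \eqref{eq:flow} with a forcing term $f$ is
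\begin{equation}\label{eq:lin}
\dot y=(-G+E)y+f,\qquad Eh=-B_h^*\nabla\F-\eta\nabla^2R\,h,\qquad\|E\|\le Cv .
\end{equation}
Let $\mathcal U(t,s)$ be its propagator.

\begin{lemma}[Smoothing]\label{lem:lin}
Let $y$ solve \eqref{eq:lin} on $[a,b]\subset[0,L]$. Put $\Upsilon=\|y(a)\|+\int_a^b\|f\|$ and $w(t)=w_0+t-a$, where $0\le w_0\le L$. Then $\sup\|y\|\le\K\Upsilon$ and
\begin{equation}\label{eq:smooth}
\sup w\|Sy\|^2+\int_a^bw\|Gy\|^2\le\K\Big(w_0\|Sy(a)\|^2+\Upsilon^2+\int_a^bw\|f\|^2\Big).
\end{equation}
Moreover, $\|\mathcal U(t,s)-\mathcal U(t,0)\|\le\K\sqrt{s/t}$ for $0<s\le t\le L$.
\end{lemma}

\begin{proof}
We have $\frac12\frac d{dt}\|y\|^2=-\|Sy\|^2+\langle Ey+f,y\rangle$. With \eqref{eq:energy}, this gives $\sup\|y\|^2+\int\|Sy\|^2\le\K\Upsilon^2$. Since $\dot S=SB_{\dot x}$,
\[
\tfrac d{dt}\|Sy\|^2=2\langle Gy,-Gy+Ey+B_{\dot x}y+f\rangle\le-\|Gy\|^2+Cv^2\|y\|^2+2\|f\|^2 .
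\]
Multiply by $w\le2L$, integrate, and use $L\int v^2\le\K$. This proves \eqref{eq:smooth}.

For a unit vector $e$, the function $s\mapsto\mathcal U(t,s)^*e$ solves an equation of the same form in reversed time. The argument above with $w_0=0$ gives
\[
\int_0^t(t-s)\|G\,\mathcal U(t,s)^*e\|^2ds\le\K .
\]
For $s\le t/2$, integrate that equation over $[0,s]$. Cauchy--Schwarz and \eqref{eq:energy} bound the increment by $\K\sqrt{s/t}$. For $s>t/2$, use $\|\mathcal U\|\le\K$.
\end{proof}

\begin{lemma}[Propagation of Regularity]\label{lem:reg}
For $t\le L$ and $i=0,1$,
\[
\|Dg^i_t(\phi)\|\le\K(1+t)^{-i/2},\qquad\|D^2g^i_t(\phi)\|+\|D^3g^i_t(\phi)\|\le\K\log(2L).
\]
\end{lemma}

\begin{proof}
By polarization, it suffices to differentiate in one unit direction $e$. Denote this derivative by $\partial$, and set
\[
y_1=J=\partial\Theta_t,\qquad y_{k+1}=\partial y_k+B_Jy_k .
\]
Then $\partial^kg^1_t=Sy_k$ by \eqref{eq:ident}. Each $y_k$ solves \eqref{eq:lin} with bounded initial value and a forcing term $f_k$. Indeed $f_1=0$, and $\partial G=B_J^*G+GB_J$ gives
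\[
f_{k+1}=\partial f_k-B_J^*Gy_k+(\partial E)y_k-EB_Jy_k+\tfrac d{dt}(B_Jy_k).
\]
Here $(\partial E)h=-B_h^*GJ+O(v\|J\|\|h\|)$. In particular,
\begin{equation}\label{eq:f2}
f_2=-2(B_J+B_J^*)GJ+O(v\|J\|^2).
\end{equation}
Each term of $f_2$ is a multilinear expression in copies of $J$ and exactly one of $\nabla\F$, $\eta$ and $GJ$. Its coefficients and their first derivatives are bounded. Also
\[
\partial J=y_2-B_JJ,\qquad\partial\nabla\F=GJ+B_J^*\nabla\F,\qquad\partial(GJ)=B_J^*GJ+Gy_2 .
\]
Since $\|J\|\le\K$, we get $\|f_3\|\le\K\big((1+\|y_2\|)(v+\|GJ\|)+\|Gy_2\|\big)$.

Apply Lemma~\ref{lem:lin} with $w=1+t$ to $y_1$, $y_2$ and $y_3$ in turn. Using $(\int\|f\|)^2\le\log(2L)\int w\|f\|^2$, we obtain
\[
\sup\|y_k\|^2+\sup w\|Sy_k\|^2+\int_0^Lw\|Gy_k\|^2\le\K\log^{k-1}(2L),\qquad k=1,2,3.
\]
Finally, $\partial^2\Theta_t=y_2+O(\|J\|^2)$ and $\partial^3\Theta_t=y_3+O(\|J\|\|y_2\|+\|J\|^3)$.
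\end{proof}

These bounds only control remainders. The next lemma contains the cancellation.

\begin{lemma}[Cancellation in One Mode]\label{lem:mode}
Let $G(\phi)e=he$ with $\|e\|=1$ and $h>0$. Set
\[
J(t)=D\Theta_t\,e,\qquad Z(t)=D^2\Theta_t(e,e)+D\Theta_t\,B(\phi)_e^*e+B(J,J).
\]
For $t\le L$ and $\delta=\min(1,(ht)^{-1/2})$,
\[
\|J(t)\|+\|Z(t)\|+\sqrt t\,\|SZ(t)\|\le\K\delta,\qquad\|SJ(t)\|\le\sqrt h\,e^{-ht}+\K\delta/\sqrt L .
\]
\end{lemma}

\begin{proof}
Fix $t>0$, and put $\theta=\min(t,1/h)$ and $\rho=\sqrt{\theta/L}=\delta\sqrt{t/L}\le\delta$. We will use $h\theta\le1$ and $\int_0^ts^ke^{-hs}ds\le C_k\theta^{k+1}$ for $k\ge0$.

\medskip\noindent\emph{Step 1: the first variation.} Let $\hat e(s)=P(s)^{-1}e$. By \eqref{eq:transport} and \eqref{eq:energy},
\[
S\hat e=S(\phi)e,\qquad G\hat e=hP^*e,\qquad\|\hat e-e\|+\|P^*e-e\|\le\K\sqrt{s/L},\qquad\|\tfrac d{ds}\hat e\|\le\K v .
\]
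Hence $z=J-e^{-hs}\hat e$ vanishes at $s=0$ and solves \eqref{eq:lin} with $\|f\|\le\K e^{-hs}(v+h\sqrt{s/L})$. By \eqref{eq:energy},
\[
\int_0^t\|f\|\le\K\rho,\qquad\int_0^t(\theta+s)\|f\|^2\le\K\rho^2 .
\]
Lemma~\ref{lem:lin} with $w_0=\theta$ now gives
\begin{equation}\label{eq:z}
\sup_{[0,t]}\|z\|\le\K\rho,\qquad\|Sz(t)\|\le\frac{\K\rho}{\sqrt t}=\frac{\K\delta}{\sqrt L},\qquad\int_0^t\|Gz\|^2\le\frac\K L .
\end{equation}
Thus $\|J(s)\|\le\K(e^{-hs}+\rho)$ on $[0,t]$, and both claims about $J$ follow.

\medskip\noindent\emph{Step 2: the second variation.} The function $Z$ differs from $y_2$ by a solution of the homogeneous equation. It therefore solves \eqref{eq:lin} with the forcing \eqref{eq:f2}. The key point is that $Z(0)=(B_e+B_e^*)e$ is also the leading direction of that forcing. Substituting $J=e^{-hs}\hat e+z$ and $GJ=he^{-hs}P^*e+Gz$, we find
\[
f_2=-2he^{-2hs}Z(0)+\tilde f,\qquad\|\tilde f\|\le\K\Big(he^{-hs}\big(\sqrt{s/L}+\rho\big)+(e^{-hs}+\rho)(\|Gz\|+v)\Big).
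\]
By Cauchy--Schwarz, \eqref{eq:energy} and \eqref{eq:z},
\[
\int_0^t\|\tilde f\|\le\K\Big(\rho+\frac{\sqrt\theta+\rho\sqrt t}{\sqrt L}\Big)\le\K\rho .
\]
For $t'\in[t/2,t]$, Duhamel's formula reads
\begin{align*}
Z(t')={}&e^{-2ht'}\mathcal U(t',0)Z(0)+\int_0^{t'}2he^{-2hs}\big(\mathcal U(t',0)-\mathcal U(t',s)\big)Z(0)\,ds\\
&+\int_0^{t'}\mathcal U(t',s)\tilde f\,ds .
\end{align*}
The last claim of Lemma~\ref{lem:lin} gives $\|Z(t')\|\le\K(e^{-ht}+h\theta^{3/2}t^{-1/2}+\rho)\le\K\delta$.

On $[t/2,t]$ we have $\|J\|\le\K\delta$, and so $\|f_2\|\le\K\delta(\|GJ\|+v)$. By \eqref{eq:smooth} for $J$, it follows that $t\int_{t/2}^t\|f_2\|^2\le\K\delta^2$. Lemma~\ref{lem:lin} on $[t/2,t]$, with $w_0=0$, yields $t\|SZ(t)\|^2\le\K\delta^2$.
\end{proof}

To sum over the modes, we introduce
\[
p(t)=\frac1{1+t}+\sum_j\min\Big(\lambda_j,\frac1{1+t}\Big),\qquad a(t)=\sum_j\min\Big(\lambda_j,\frac1{1+t}\Big)^2 .
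\]
Both are bounded and nonincreasing, and $\int_0^\infty a\le2K_0$. Since $(1+t)p(t)$ is nondecreasing,
\begin{equation}\label{eq:p}
\frac1{2L}\le p(t)\le C\Big(\frac{L\,p(L)}{1+t}\Big)^{\vartheta},\qquad t\le L,\quad0\le\vartheta\le1 .
\end{equation}

\begin{corollary}\label{cor:sum}
For $t\le L$, at the point $\phi$,
\begin{align*}
\sum_jh_j\|Dg^0_te_j\|^2&\le\K p(t),&\|\mathcal Bg^0_t\|&\le\K\sqrt{p(t)},\\
\sum_jh_j\|Dg^1_te_j\|^2&\le Ca(t)+\K\frac{p(t)}L,&\|\mathcal Bg^1_t\|&\le\K\sqrt{\frac{p(t)}{1+t}} .
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:calB}, $\mathcal Bg^0_t=\frac\beta2\sum_jh_j(Z_j-B(J_j,J_j))$ and $\mathcal Bg^1_t=\frac\beta2\sum_jh_jSZ_j$. By (A3), $\sum_jh_j\delta_j^2\le Cp(t)$ and $\sum_jh_j^2e^{-2h_jt}\le Ca(t)$. Cauchy--Schwarz gives $\sum_jh_j\delta_j\le C\sqrt{p(t)}$. Now apply Lemma~\ref{lem:mode}, and use $\|S\|\le K_0$ when $t\le1$.
\end{proof}

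The term $Ca(t)$ carries no factor $\K$. This will let us close the estimate for the misfit.

\begin{lemma}[One-step Error Estimate]\label{lem:onestep}
Let $(\phi_k)$ be admissible, with noises $V_k$, and let $n\eta\le L$. The $k$-th term of \eqref{eq:tele} equals $\zeta^i_k+\alpha^i_k$, where $\E_k\zeta^i_k=0$. There is a constant $C_0\ge1$ such that, with $\K_k=C_0e^{C_0m(\phi_k)}$ and $s=s_k$, we have $\|\zeta_k^i\|\le\K_k\eta(1+\|V_k\|)$ and
\begin{align*}
\E_k\|\zeta^0_k\|^2&\le\K_k\eta^2p(s),&\|\alpha^0_k\|&\le\K_k\eta^2\sqrt{p(s)},\\
\E_k\|\zeta^1_k\|^2&\le C\eta^2a(s)+\K_k\eta^2\Big(\frac{p(s)}L+\eta^{3/2}\Big),&\|\alpha^1_k\|&\le\K_k\eta^2\Big(\sqrt{\frac{p(s)}{1+s}}+L^{-2/3}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Take $\K$ at $\phi_k$, and let $\psi=\Theta_\eta\phi_k$. We have $\F(\phi_k)\le\K/L$ and $\eta\le T/L$. During time $\eta$ the flow moves by at most $C\eta(\sqrt{\F(\phi_k)}+\eta)$. Hence \eqref{eq:adm} gives
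\begin{gather*}
\phi_{k+1}-\psi=\eta V_k+\eta^2\nabla R(\psi)+\eta^2d',\qquad\|d'\|\le\K/\sqrt L,\\
\|\E_k[V_k\otimes V_k]-\beta G(\psi)\|_1\le\K/L .
\end{gather*}
Since $m$ is $C\sqrt L$-Lipschitz and $\eta\|V_k\|\le\eta^{9/10}$, we have $m\le C(1+m(\phi_k))$ on the segment $[\psi,\phi_{k+1}]$. Expand $g=g^i_s$ to second order at $\psi$, and define
\[
\zeta^i_k=\eta\,Dg\,V_k+\tfrac12\eta^2\big(D^2g(V_k,V_k)-\E_kD^2g(V_k,V_k)\big).
\]
By Lemma~\ref{lem:reg}, $\|\zeta^i_k\|\le\K\eta(1+\|V_k\|)$, and
\begin{align*}
\|\alpha^i_k\|&\le\eta^2\|\mathcal Bg\|+\K\eta^2\Big(\frac{\|Dg\|}{\sqrt L}+\big(L^{-1}+\eta^{7/10}\big)\log(2L)\Big),\\
\E_k\|\zeta^i_k\|^2&\le2\beta\eta^2\sum_jh_j\|Dg\,e_j\|^2+\K\eta^2\Big(\frac{\|Dg\|^2}L+\eta^2\log^2(2L)\Big).
\end{align*}
Insert Corollary~\ref{cor:sum} at $\psi$ and $\|Dg\|\le\K(1+s)^{-i/2}$. The remaining terms are absorbed using $p(s)\ge(1+s)^{-1}\ge(2L)^{-1}$ and $\eta\le T/L$.
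\end{proof}

\subsection{Global Error Estimate without a Spectral Gap}\label{sec:global}

We first treat one time block of length $L$. Its natural error scale is $\eps_L=\sqrt{\eta L\,p(L)}$. From \eqref{eq:eps} and the monotonicity of $p$,
\begin{equation}\label{eq:epsL}
\max(\eta/2,\;c\,\eta L\eps^2)\le\eps_L^2\le C\min(\eps^2,\eta L).
\end{equation}

\begin{proposition}\label{prop:block}
Let $\kappa\in(0,1)$, and let $L=N\eta\in[1,T/\eta]$ with $N$ an integer. Let $(\phi_n)$ be admissible, with $m(\phi_0)\le\log^{3/4}(1/\eps_L)$, and put $x_n=\Theta_{n\eta}\phi_0$. If $\eps_L\le c$, then for all $u\ge0$,
\begin{align}
\PP\Big(\sqrt L\,\|r(\phi_N)-r(x_N)\|>u(\eta L)^{1/8}\Big)&\le\eps_L^2+Ce^{-u^2/C},\label{eq:blockres}\\
\PP\Big(\max_{n\le N}\|\phi_n-x_n\|>\eps_L^{1-\kappa}\Big)&\le\eps_L^2 .\label{eq:blockpos}
\end{align}
\end{proposition}

\begin{proof}
The maximum of the factors $\K_k$ is too large for our purpose, so we stop when their average is large:
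\[
\nu=\min\Big\{n:\ \frac1N\sum_{k\le n}\K_k^{20}>\frac1{\eps_L}\Big\}.
\]
The event $\{k<\nu\}$ is known at step $k$. So $\zeta^i_k\mathbf 1_{k<\nu}$ are martingale differences. On $\{n\le\nu\}$, inserting these indicators does not change \eqref{eq:tele}. We will use
\begin{equation}\label{eq:avg}
\frac1N\sum_{k<n}\Big(\frac L{1+s_k}\Big)^\vartheta\le C_\vartheta,\qquad n\le N,\quad0\le\vartheta<1 .
\end{equation}

\medskip\noindent\emph{Estimate of the residual.} By H\"older's inequality and \eqref{eq:avg},
\[
\frac1N\sum_{k<n\wedge\nu}\K_k\Big(\frac L{1+s_k}\Big)^{2/3}\le C\eps_L^{-1/20}.
\]
Combine this with Lemma~\ref{lem:onestep}, with \eqref{eq:p} for $\vartheta=1/3$, and with $\eta^2N=\eta L$. Almost surely,
\begin{align*}
\sqrt L\sum_{k<n\wedge\nu}\|\alpha^1_k\|&\le C\eta L\,p(L)^{1/6}\eps_L^{-1/20}=C(\eta L)^{5/6}\eps_L^{1/3-1/20}\le C(\eta L)^{1/8},\\
L\sum_{k<n\wedge\nu}\E_k\|\zeta^1_k\|^2&\le C\eta L+C\eta L\big(p(L)^{1/3}+\sqrt\eta\big)\eps_L^{-1/20}\le C(\eta L)^{1/4}.
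\end{align*}
For $k<\nu$ we have $\K_k\le(N/\eps_L)^{1/20}\le C\eta^{-1/8}$, and hence $\sqrt L\|\zeta^1_k\|\le C\eta^{1/4}$. Lemma~\ref{lem:pinelis}(i) gives, for each $n\le N$,
\begin{equation}\label{eq:tail}
\PP\Big(n\le\nu,\ \sqrt L\|r(\phi_n)-r(x_n)\|>u(\eta L)^{1/8}\Big)\le Ce^{-\min(u^2,\,u\eta^{-1/8})/C}.
\end{equation}

Let $\mu=e^{C_0m(\phi_0)}$. By hypothesis, $\mu$ is smaller than any fixed negative power of $\eps_L$ once $\eps_L$ is small. Since $m(x_n)\le m(\phi_0)+C$, \eqref{eq:tail} implies, for each fixed $q$ and all small $\eta$,
\begin{equation}\label{eq:Kmom}
\|\K_n\mathbf 1_{n\le\nu}\|_{L^q}\le C_q\mu .
\end{equation}
On $\{\nu\le N\}$ we have $N^{-1}\sum_{n\le N}\K_n^{20}\mathbf 1_{n\le\nu}>1/\eps_L$. Markov's inequality with third moments gives
\[
\PP(\nu\le N)\le C\mu^{60}\eps_L^3\le\eps_L^2/2 .
\]
Together with \eqref{eq:tail} and $Ce^{-\eta^{-1/4}/C}\le\eps_L^2/2$, this proves \eqref{eq:blockres}.

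\medskip\noindent\emph{Estimate of the position.} Let $q\ge4$. By Lemma~\ref{lem:pinelis}(ii), Lemma~\ref{lem:onestep} and \eqref{eq:Kmom},
\begin{align*}
\|(\phi_n-x_n)\mathbf 1_{\nu>N}\|_{L^q}&\le C_q\mu\Big(\Big(\eta^2\sum_{k<n}p(s_k)\Big)^{1/2}+\eta n^{1/q}+\eta^2\sum_{k<n}\sqrt{p(s_k)}\Big)\\
&\le C_q\mu\,\eps_L^{1-\kappa/2}.
\end{align*}
The last step uses \eqref{eq:p} and \eqref{eq:avg} with $\vartheta=1-\kappa/2$, Cauchy--Schwarz for the third term, and $\eta N^{1/4}\le C\sqrt\eta$.

Next, start the telescoping sum at a step $l<n$. Use $p\le C$, $\eta^2\le T/N$, and the bound $\|\Theta_{(n-l)\eta}\phi_l-\phi_l\|\le C\K_l\sqrt{(n-l)/N}$ from \eqref{eq:energy}. The same computation gives
\[
\|(\phi_n-\phi_l)\mathbf 1_{\nu>N}\|_{L^q}+\|x_n-x_l\|\le C_q\mu\sqrt{(n-l)/N}.
\]
Divide $\{0,\dots,N\}$ into at most $2\eps_L^{-2}$ cells of $\lceil N\eps_L^2\rceil\le3N\eps_L^2$ steps. Applying \eqref{eq:chain} in each cell, we get
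\[
\Big\|\max_{n\le N}\|\phi_n-x_n\|\mathbf 1_{\nu>N}\Big\|_{L^q}\le C_q\mu\,\eps_L^{1-\kappa/2-2/q}.
\]
For $q$ large in terms of $\kappa$, Markov's inequality yields \eqref{eq:blockpos}.
\end{proof}

A general starting point does not have misfit $O(\eta)$. We reach that regime through blocks of doubling length.

\begin{theorem}[Error Estimate]\label{thm:main}
Assume \textnormal{(A1)--(A4)}. Let $T\ge1$, $\Lambda>0$ and $\kappa\in(0,1)$. There are $C,\eps_0>0$, depending only on $T,\Lambda,\kappa,K_0$ and the moments of $\xi$, with the following property. Let
\[
x(t)=\Theta_t\phi_0,\qquad\ell=\int_0^{1/\eta}\sqrt{\F(x(t))/t}\;dt .
\]
Suppose that $\|x(t)-\bar\phi\|\le\Lambda$ for $t\le1/\eta$, that $\eps\le\eps_0$, and that $e^{C\ell}\eps^{1-\kappa}\le1$. Then
\[
\PP\Big(\max_{n\le T\eta^{-2}}\|\phi_n-x(n\eta)\|>e^{C\ell}\eps^{1-\kappa}\Big)\le\eps .
\]
The same bound holds for $\varphi_{n\eta}$ and for $\tilde\varphi_n$, started at $\phi_0$.
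\end{theorem}

\begin{proof}
We prove the statement with $2\kappa$ in place of $\kappa$.

\medskip\noindent\emph{Step 1: the reference flow.} By \eqref{eq:loj} and \eqref{eq:dissip}, $\frac d{dt}\F(x)\le-c\F(x)^2+C\eta^2$ on $[0,1/\eta]$. So $\F(x(t))\le C/(1+t)$ there. By \eqref{eq:dissip}, this bound extends to $[0,2T/\eta]$, and $\|x-\bar\phi\|\le C$ on that interval. Apply Lemma~\ref{lem:reduce} with a ball containing the unit neighborhood of this path. Since $\eta\le\eps^2$, it suffices to treat an admissible chain, with failure probability $\eps/2$.

Let $t_0=0$, and let $t_i=2^{i-1}\eta\lceil1/\eta\rceil$ for $i\ge1$. Let $I$ be the first index with $t_I\ge T/\eta$. For $i<I$, set
\[
L_i=t_{i+1}-t_i,\qquad\omega_i=\sqrt{L_i\F(x(t_i))},\qquad\iota_i=\log^{2/3}(1/\eps_{L_i}).
\]
Then $\omega_i\le C$. For $i\ge1$, \eqref{eq:dissip} gives $\omega_i\le C\int_{t_i/2}^{t_i}\sqrt{\F(x)/t}\,dt+C\eta t_i$. Hence $\sum_i\omega_i\le C(1+\ell)$. Since $\eta L_i$ is comparable to $2^{i-I}$, \eqref{eq:epsL} gives
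\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_i\eps_{L_i}^2\le C\eps^2\log\tfrac1\eps,\qquad\sum_i(\eta L_i)^{1/8}\iota_i\le C\log^{2/3}\tfrac1\eps,\\
\sum_i(I-i)\,\eps_{L_i}^{1-\kappa}\le C\eps^{1-\kappa}\log^2\tfrac1\eps .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: joining the blocks.} Let $\chi_i$ be the state of the chain at time $t_i$, and put
\[
m_i=\sqrt{L_i\F(\chi_i)},\qquad\mathcal D_i=\|\chi_i-x(t_i)\|,\qquad\mathcal E_i=e^{C(m_i+\omega_i+\eta L_i)} .
\]
Call block $i$ \emph{bad} if $m_i\le\log^{3/4}(1/\eps_{L_i})$ and, for the chain restarted at $\chi_i$, one of the events in \eqref{eq:blockres}--\eqref{eq:blockpos} occurs with $u=\iota_i$. By the Markov property and \eqref{eq:sums}, some block is bad with probability at most $\eps/2$.

Suppose that no block is bad. Whenever $m_i\le\log^{3/4}(1/\eps_{L_i})$ and $\mathcal E_i\mathcal D_i<1$, Lemma~\ref{lem:stab} gives
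\begin{align}
\max_{t_i\le n\eta\le t_{i+1}}\|\phi_n-x(n\eta)\|&\le\mathcal E_i\mathcal D_i+\eps_{L_i}^{1-\kappa},\label{eq:rec1}\\
m_{i+1}&\le C\big(\omega_i+(\eta L_i)^{1/8}\iota_i+\mathcal E_i\mathcal D_i\big)\quad\text{if }i+1<I.\label{eq:rec2}
\end{align}
We show by induction that these bounds hold for every block, with $\sum_j\mathcal E_j\mathcal D_j<1$. Initially $\mathcal D_0=0$ and $m_0=\omega_0\le C$. Assume the claim for the blocks before $i\ge1$. Then \eqref{eq:rec2} and $\eps_{L_i}\le\sqrt2\,\eps_{L_{i-1}}$ give $m_i\le C(1+\iota_{i-1})\le\log^{3/4}(1/\eps_{L_i})$. Summing \eqref{eq:rec2} gives
\[
\prod_{j\le i}\mathcal E_j\le\Delta:=\exp\Big(C_1\big(1+\ell+\log^{2/3}\tfrac1\eps\big)\Big),
\]
with $C_1$ independent of $i$. By \eqref{eq:rec1}, $\mathcal E_j\mathcal D_j\le\Delta\sum_{l<j}\eps_{L_l}^{1-\kappa}$ for $j\le i$. Therefore, if $\eps_0$ is small and the constant in the theorem is $C_1$,
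\[
\sum_{j\le i}\mathcal E_j\mathcal D_j\le C\Delta\,\eps^{1-\kappa}\log^2\tfrac1\eps\le\tfrac12e^{C_1\ell}\eps^{1-2\kappa}\le\tfrac12 .
\]
This closes the induction. The same inequality and \eqref{eq:rec1} prove the theorem.
\end{proof}

\begin{remark}
If $\phi_0$ ranges over a bounded set and $\F(\phi_0)=O(\eta)$, then \eqref{eq:energy} shows that $\Lambda$ and $\ell$ are bounded. The error is then $O(\eps^{1-\kappa})$ for every summable spectrum. In general, under \emph{any} coupling, SGD and the SME stay within $2e^{C\ell}\eps^{1-\kappa}$ of each other with probability at least $1-2\eps$.
\end{remark}

\section{Limiting Dynamics on the Solution Set}\label{sec:limit}

We now let $\eta\to0$ for a fixed problem and a fixed $\phi_0$. Constants may depend on both.

\subsection{Identification of the Limit}

Let $\Pi(\phi)$ be the orthogonal projection onto $\ker S(\phi)$. By \eqref{eq:transport}, $\ker S(\psi)=P^{-1}\ker S(\phi)$, with $\|P^{\pm1}-I\|\le C\|\psi-\phi\|$ for nearby points. So $\Pi$ is Lipschitz, and
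\begin{equation}\label{eq:slow}
X'(\tau)=-\Pi(X)\nabla R(X),\qquad X(0)\in\M,
\end{equation}
has a unique global solution. It stays in $\M$ because $S(X)X'=0$. On $\M$ we have $R=\frac\beta4\Tr\nabla^2\F$.

\begin{lemma}\label{lem:slow}
Let $X$ solve \eqref{eq:slow} and let $\Lambda>0$. If $\F(\psi)\le\Lambda\eta$ and $\|\psi-X(0)\|\le c$, then
\[
\sup_{\tau\le T}\|\Theta_{\tau/\eta}\psi-X(\tau)\|\le C\|\psi-X(0)\|+o(1)
\]
as $\eta\to0$, uniformly in $\psi$. The constants $c,C$ do not depend on $X$.
\end{lemma}

\begin{proof}
Let $x=\Theta_{\tau/\eta}\psi$, $u=x-X$, and $\mathsf n=(I-\Pi(X))\nabla R(X)$. Then
\[
u'=-\eta^{-1}\nabla\F(x)-(\nabla R(x)-\nabla R(X))-\mathsf n .
\]
While $\|u\|\le1$, \eqref{eq:secant} gives $\langle\nabla\F(x),u\rangle\ge\|r(x)\|^2-C\|\nabla\F(x)\|\|u\|^2$. It also gives $r(x)=S(X)(u+\mathsf q)$ with $\|\mathsf q\|\le C\|u\|^2$. Hence, for any $w\in U$,
\begin{align*}
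-\langle\mathsf n,u\rangle&=-\langle\mathsf n-S(X)^*w,u+\mathsf q\rangle-\langle w,r(x)\rangle+\langle\mathsf n,\mathsf q\rangle\\
&\le\|\mathsf n-S(X)^*w\|^2+\eta\|w\|^2+\eta^{-1}\|r(x)\|^2+C\|u\|^2 .
\end{align*}
Let $k_\eta(\tau)$ be the infimum over $w$ of the sum of the first two terms. We obtain
\[
(\|u\|^2)'\le C\big(1+\eta^{-1}\|\nabla\F(x)\|\big)\|u\|^2+2k_\eta .
\]
By \eqref{eq:energy}, the coefficient has a bounded integral over $[0,T]$. The vector $\mathsf n$ lies in the closure of the range of $S(X)^*$, so $k_\eta\to0$ pointwise and boundedly. Gronwall's inequality and continuity conclude the proof.
\end{proof}

\begin{theorem}[Implicit Regularization]\label{thm:limit}
Assume \textnormal{(A1)--(A4)}. Suppose that the gradient flow $\dot y=-\nabla\F(y)$, $y(0)=\phi_0$, converges in norm to some $y_\infty$. Suppose also that one of the following holds:
\begin{enumerate}[label=(\alph*)]
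\item $\sum_j\lambda_j^\vartheta<\infty$ for some $\vartheta\in(0,1)$;
\item $\int_0^\infty\sqrt{\F(y(t))/t}\,dt<\infty$, as is the case when $\phi_0\in\M$.
\end{enumerate}
Then $y_\infty\in\M$. \Cref{thm:main} applies for all small $\eta$, with $\ell=o(\log(1/\eta))$ under (a) and $\ell=O(1)$ under (b). If $X$ solves \eqref{eq:slow} with $X(0)=y_\infty$, then
\[
\max_{n\le T\eta^{-2}}\big\|\phi_n-\big(y(n\eta)-y_\infty\big)-X(n\eta^2)\big\|\longrightarrow0\quad\text{in probability.}
\]
The same holds for $\varphi_{n\eta}$ and $\tilde\varphi_n$.
\end{theorem}

\begin{proof}
The limit $y_\infty$ is a critical point, so it lies in $\M$ by \eqref{eq:loj}. The same inequality gives $\frac d{dt}\F(y)^{-1}\ge c\|y-y_\infty\|^{-2}$ as long as $\F(y)>0$. Hence $\omega_y(t):=\sqrt{t\F(y(t))}\to0$. Define $\omega_x$ in the same way for $x(t)=\Theta_t\phi_0$.

\medskip\noindent\emph{Step 1.} We claim that, for small $\eta$ and $0<t\le c/\eta$,
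\begin{equation}\label{eq:initial}
\|x(t)-y(t)\|\le C\eta t,\qquad\omega_x(t)\le C\big(\omega_y(t/2)+\eta t\big).
\end{equation}
On any fixed time interval this follows from Gronwall's inequality. Write $D(t)=\|x(t)-y(t)\|$ and $\mathcal E(t)=e^{C(\omega_x(t)+\omega_y(t)+\eta t)}$. For $t\ge1$, Lemma~\ref{lem:stab} on $[t,2t]$ gives
\[
D(2t)\le\mathcal E(t)(D(t)+C\eta t)=:D^+,\qquad\omega_x(2t)\le\sqrt2\,(\omega_y(t)+D^++C\eta t),
\]
provided $D^+<1$. Choose $t_*\ge1$ so large that $\omega_y$ is below a small constant on $[t_*,\infty)$. Next choose $C_*\ge3C$ with $D(t)\le C_*\eta t$ on $[t_*,2t_*]$. Finally choose $c$ small in terms of $C_*$. For small $\eta$, the bounds $\mathcal E(t)\le3/2$ and $D(t)\le C_*\eta t$ hold on $[t_*,2t_*]$. They imply $D^+\le2C_*\eta t$, so they pass from $t$ to $2t$ while $\eta t\le c$. This proves \eqref{eq:initial}.

By \eqref{eq:initial} and \eqref{eq:energy}, $\F(x)\le C\eta$ on $[c/\eta,T/\eta]$, and $x$ is bounded on $[0,T/\eta]$ uniformly in $\eta$. Moreover,
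\[
\ell\le C+C\int_0^{1/\eta}\omega_y(t)\,\frac{dt}t=o(\log(1/\eta)).
\]
Under (b), $\ell$ is bounded. Under (a), $\eps^2\le C\eta^{1-\vartheta}$. In both cases $e^{C\ell}\eps^{1-\kappa}\to0$, so \Cref{thm:main} applies.

\medskip\noindent\emph{Step 2.} It remains to prove the convergence with $x(n\eta)$ in place of $\phi_n$. Fix a small $\tau_0>0$. For $n\eta^2\le\tau_0$, the error is at most $C\tau_0$ by \eqref{eq:initial}. The point $\psi=x(\tau_0/\eta)$ satisfies, again by \eqref{eq:initial},
\[
\limsup_{\eta\to0}\big(\|\psi-X(\tau_0)\|+\F(\psi)/\eta\big)\le C\tau_0 .
\]
Lemma~\ref{lem:slow} then bounds the error for $\tau_0\le n\eta^2\le T$ by $C\tau_0+o(1)$. Let $\tau_0\to0$.
\end{proof}

\subsection{Local Hypotheses}

Forward maps defined by differential equations rarely satisfy global bounds. When the dynamics start on $\M$, local ones suffice.

\begin{corollary}\label{cor:local}
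Assume \textnormal{(A4)}. Let $\A$ be $C^\infty$ on an open set $O\subset H$, and suppose that \eqref{eq:RI} holds with $B\in C^\infty(O)$. Suppose that each $\A_\gamma$ is differentiable, with $\nabla\A_\gamma$ locally bounded uniformly in $\gamma$. Let $\phi_0\in\M$, and assume that \eqref{eq:slow} has a solution in $O$ on $[0,T]$ with $X(0)=\phi_0$. Define $\eps$ from the eigenvalues of $G(\phi_0)$. Then, for each $\kappa\in(0,1)$,
\[
\max_{n\le T\eta^{-2}}\|\phi_n-X(n\eta^2)\|\to0,\qquad\eps^{\kappa-1}\max_{n\le T\eta^{-2}}\|\phi_n-\Theta_{n\eta}\phi_0\|\to0
\]
in probability. The same holds for $\varphi_{n\eta}$ and $\tilde\varphi_n$.
\end{corollary}

\begin{proof}
Fix $\psi_0\in\M$. Integrating \eqref{eq:transport} along segments gives $r=S(\psi_0)\Phi$ near $\psi_0$, where $\Phi$ is smooth, $\Phi(\psi_0)=0$ and $D\Phi(\psi_0)=I$. Multiply the nonlinear part of $\Phi$ by a smooth cutoff at a small radius. The resulting map $\tilde\Phi:H\to H$ equals $\Phi$ on a ball around $\psi_0$. It has five bounded derivatives and satisfies $\|D\tilde\Phi-I\|\le1/2$. The measurements
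\[
\tilde\A_\gamma=\A_\gamma(\psi_0)+\langle\nabla\A_\gamma(\psi_0),\tilde\Phi\rangle
\]
satisfy (A1)--(A3) with $\bar\phi=\psi_0$ and $\tilde B=(D\tilde\Phi)^{-1}D^2\tilde\Phi$. For $\lambda_j$ we may take $9/4$ times the eigenvalues of $G(\psi_0)$. Inside the ball, the two models define the same dynamics. For $\psi_0$ on the path of $X$, these eigenvalues are comparable to those of $G(\phi_0)$, by \eqref{eq:transport}.

Split $[0,T]$ into finitely many intervals, on each of which $X$ stays in the inner half of one such ball. Suppose that, at the start of an interval, both conclusions hold for all $\kappa$ and $\F(\phi_n)/\eta$ is tight. Condition on that state and work in the modified model. By Lemma~\ref{lem:reduce} and Proposition~\ref{prop:block}, with $L$ of order $1/\eta$, the chain follows the restarted regularized flow within $C\eps^{1-\kappa}$ with probability tending to one. By \eqref{eq:blockres}, $\F(\phi_n)/\eta$ is again tight at the end of the interval. Lemma~\ref{lem:slow} compares the restarted flow, and also $\Theta_t\phi_0$, with $X$. Lemma~\ref{lem:stab} compares these two flows with each other.

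So both conclusions extend over the interval, and with probability tending to one the chain does not leave the ball. For \eqref{eq:sme} this also holds between grid times, since its oscillation over one step is $O(\eta)$ in every $L^q$. Induction over the intervals finishes the proof.
\end{proof}

The chart $\Phi$ also shows that $\M$ is a manifold with tangent space $\ker S$. Thus \eqref{eq:slow} is the gradient flow of $R$ on $\M$. For finitely many smooth measurements with independent gradients, \eqref{eq:RI} holds automatically with $B=S^*(SS^*)^{-1}D^2\A$. In that case \eqref{eq:slow} is the label-noise limit of \cite{LWA}.

\section{Examples}\label{sec:examples}

The first example shows that the rate cannot be improved. The second shows a nontrivial drift in an ill-posed problem.

\subsection{Example 1: Linear Measurements and Optimality of the Rate}

Let $\A$ be linear, so that $B=0$ and $R$ is constant. Every nonzero summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ is the spectrum of such a problem. Indeed, take an orthonormal basis $(e_j)$, choose $\gamma=j$ with probability $\lambda_j/\sum_i\lambda_i$, and let $\nabla\A_j=(\sum_i\lambda_i)^{1/2}e_j$.

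\begin{proposition}\label{prop:sharp}
Assume \textnormal{(A1)} and \textnormal{(A4)} with $\beta>0$. Let $\A$ be linear, let $G\neq0$ have eigenvalues $\lambda_j$, and let $\phi_0=\bar\phi$. Then $x\equiv\bar\phi$, and for small $\eta$ and $N=\lfloor\eta^{-2}\rfloor$, SGD satisfies $\PP(\|\phi_N-\bar\phi\|\ge c\eps)\ge c$.
\end{proposition}

\begin{proof}
Let $u_n=\phi_n-\bar\phi=\eta\sum_{k<n}(I-\eta G)^{n-k-1}V_k$. We have $\beta G\le Q(\phi_k)\le(\beta+K_0^2\|u_k\|^2)G$. For small $\eta$,
\[
\eta^2\sum_{k<N}\Tr\big(G(I-\eta G)^{2k}\big)\asymp\sum_j\min(\lambda_j,\eta)\asymp\eps^2 .
\]
Hence $\E\|u_N\|^2\ge c\eps^2$. Lemma~\ref{lem:pinelis}(ii) gives $\|u_n\|_{L^4}^2\le C\eta^2\sum_{k<n}(1+\|u_k\|_{L^4}^2)$, so $\|u_n\|_{L^4}\le C$ for $n\le N$. A second application gives $\|u_N\|_{L^4}\le C\eps+C\eta N^{1/4}\le C\eps$. The Paley--Zygmund inequality completes the proof.
\end{proof}

For $\lambda_j\asymp j^{-b}$ with $b>1$, the optimal power of $\eta$ in \Cref{thm:main} is therefore $\frac12(1-\frac1b)$.

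\subsection{Example 2: An Elliptic Inverse Problem}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain of unit volume. We seek an absorption coefficient and a source, $\phi=(c,f)\in L^2(\Omega)^2$, from noisy point values of the solution of
\[
-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
So $\A_\gamma(\phi)=u(\gamma)$, with $\gamma$ uniform on $\Omega$. Let $O$ be the open set where $-\Delta+c:H^2\cap H^1_0\to L^2$ is invertible. Denote the inverse by $\mathcal G_c$ and its kernel by $k_c$. The map $\phi\mapsto u$ is smooth from $O$ into $H^2\subset C(\bar\Omega)$, so $\nabla\A_\gamma$ is locally bounded uniformly in $\gamma$. Differentiating the equation in directions $(h_i,f_i)$ gives
\[
u_i:=S(h_i,f_i)=\mathcal G_c(f_i-h_iu),\qquad D^2\A\big((h_1,f_1),(h_2,f_2)\big)=-\mathcal G_c(h_1u_2+h_2u_1).
\]
Thus \eqref{eq:RI} holds with $B=(0,-h_1u_2-h_2u_1)$.

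The operator $SS^*=\mathcal G_c(1+u^2)\mathcal G_c$ has eigenvalues of order $j^{-4/d}$, by Weyl's law. There is no spectral gap, and $\eps\asymp\eta^{(4-d)/8}$. If $\bar u$ is the true state, $\M$ consists of the pairs $(c,-\Delta\bar u+c\bar u)$ in $O$. The induced metric on $\M$ is $\int wh^2$, with $w=1+\bar u^2$, and $R=\frac\beta4\Tr(\mathcal G_cw\mathcal G_c)$ there. Equation \eqref{eq:slow} becomes
\begin{equation}\label{eq:cflow}
\partial_\tau c(z)=\frac{\beta}{2w(z)}\int_\Omega\!\int_\Omega k_c(z,z')\,w(z')\,k_c(z',z'')\,k_c(z'',z)\,dz'\,dz'' .
\end{equation}
The kernel $k_c$ is nonnegative on the open set where $-\Delta+c$ is coercive, and $k_c\le k_0$ when $c\ge0$. So a solution of \eqref{eq:cflow} with $c(0)\ge0$ is nondecreasing, has bounded speed, and exists for all time. It is never stationary when $\beta>0$, because $\int w\,\partial_\tau c=\frac\beta2\Tr(w\mathcal G_c^3)>0$.

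Corollary~\ref{cor:local} therefore applies for every $T$. Even when started at a true parameter with $c\ge0$, SGD raises the absorption by an amount of order one within $\eta^{-2}$ iterations. It adjusts the source at the same time, so the misfit stays small. The SME and its discretization reproduce this bias.

\section{Conclusion}

For range-invariant inverse problems with fresh measurement noise, SGD and its modified equation follow the same regularized gradient flow for $O(\eta^{-2})$ iterations. No spectral gap is needed. The accuracy is governed by $\sum_j\min(\lambda_j,\eta)$, and the limit is the gradient flow of the trace of the Hessian on the solution set.

Several questions remain. We do not know whether range invariance can be removed, and we have not verified it for problems with boundary data only. For starting points off $\M$, \Cref{thm:limit} assumes that the noiseless flow converges. Finally, Lemma~\ref{lem:mode} uses that the noise covariance on $\M$ is a multiple of $G$. A noise variance that depends on $\gamma$ would need a different argument.

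\appendix
\section{Proof of Lemma~\ref{lem:reduce}}\label{app}

We first check \eqref{eq:adm} for $\phi$ in the ball. For \eqref{eq:sgd} and \eqref{eq:em}, we have $d=0$ and the covariance is $Q(\phi)$, so \eqref{eq:Q} applies. The moments are bounded by (A1) and (A4) for SGD, and by Gaussianity for \eqref{eq:em}.

For \eqref{eq:sme}, put
\[
V=\eta^{-1}(\varphi_\eta-\E\varphi_\eta),\qquad d=\eta^{-2}\int_0^\eta\big(\nabla\F(\phi)-\E\nabla\F(\varphi_s)\big)\,ds .
\]
Linear growth and the Burkholder--Davis--Gundy inequality give $\|\sup_{s\le\eta}\|\varphi_s-\phi\|\|_{L^q}\le C_q\eta$. The local Lipschitz bounds then give $\|V-\eta^{-1/2}\sigma(\phi)W_\eta\|_{L^q}\le C_q\eta$. Hence $V$ has bounded moments, and its covariance is within $C\eta$ of $Q(\phi)$ in trace norm. The derivatives of $\nabla\F$ grow at most linearly, so It\^o's formula gives
\[
\|\E\nabla\F(\varphi_s)-\nabla\F(\phi)\|\le Cs\big(\sqrt{\F(\phi)}+\eta\big),\qquad s\le\eta .
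\]
This is the required bound on $d$.

For $\phi$ outside the ball, replace the step by the one with $d=0$ and $V=\xi\nabla\A_\gamma(\phi)$. Then \eqref{eq:adm} holds on all of $H$.

Finally, replace $V$ by $V^\circ=V\mathbf 1\{\|V\|\le\frac12\eta^{-1/10}\}$. By the moment bounds, $\PP(V\ne V^\circ)$, $\|\E V^\circ\|$, and the change of covariance in trace norm are all $O(\eta^3)$. The new step is admissible, with noise $V^\circ-\E V^\circ$ and with $d+\eta^{-1}\E V^\circ$ in place of $d$. A union bound over $2T\eta^{-2}$ steps completes the proof.\qed

\end{document}
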